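\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\per}{per}
\allowdisplaybreaks

\title{The Price of Unknown Covariance in Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
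We consider the task of distinguishing, with error probability $\delta\le 1/3$, between
(i) $\cN(0,I_d)$ and (ii) $\cN(\mu,\Sigma)$, where $\Sigma$ is arbitrary and $\mu$ lies in a given set $T$.
For $T=\{\|\mu\|_2\ge\eps\}$ and constant $\delta$, Diakonikolas, Kane, and Pensia showed that the unknown
covariance costs only a constant factor in samples, for all $\eps$. We determine how far this phenomenon extends.
Let $\tau$ be the real-valued sample complexity when $\Sigma=I_d$, and let $L=\ln(1/\delta)$.
We prove that for \emph{every} nonempty $T$ with $\tau<\infty$, the sample complexity with unknown covariance is
\[
\Theta\left(1+\frac{L}{\ln(1+L/\tau)}\right),
\]
with universal constants. Thus unknown covariance is free for every alternative at constant confidence,
but costs a factor $\Theta(L/\ln(1+L))$ for every alternative at a suitable signal strength.
The upper bound, which is information-theoretic, also holds for an arbitrary set of null means.
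For $T=\{\|\mu\|_2\ge\eps\}$, we match the lower bound for all $d,\eps,\delta$ with a polynomial-time
tester that is sound against all log-concave distributions with mean in $T$.
\end{abstract}

\section{Introduction}

A basic question in high-dimensional distribution testing is whether a Gaussian has mean zero.
The classical version assumes that the covariance is the identity, and it is very well understood.
Sharp rates are known for Euclidean, sparse, and smooth alternatives~\cite{Bar02,IS03,CCT17}.
Recent work characterizes the rate at constant confidence for an arbitrary set of directions~\cite{APV26,ZW26}.

A signal that moves the mean may also change the noise. This motivates the model of~\cite{CCKLW21,DKP23},
in which nothing is assumed about the covariance under the alternative.
We state the problem for general nonempty sets $T_0,T_1\subseteq\R^d$ and error probability $\delta\in(0,1/3]$.

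\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Problem}: Mean-Testing$(T_0,T_1,\delta)$

\smallskip
\textbf{Input:} I.i.d.\ samples from a distribution $p$ on $\R^d$.

\smallskip
\textbf{Output:} With probability at least $1-\delta$,
\begin{itemize}
\item (Completeness) ``ACCEPT'' if $p=\cN(\mu,I_d)$ with $\mu\in T_0$,
\item (Soundness) ``REJECT'' if $p=\cN(\mu,\Sigma)$ with $\mu\in T_1$ and any $\Sigma\succeq0$.
\end{itemize}}}
\medskip

Our benchmark is the same problem with $\Sigma=I_d$. There, $n$ samples are equivalent to one draw from
$\cN(\mu,I_d/n)$, which also makes sense for non-integer $n$. We therefore define
\[
\tau=\inf\left\{t>0:\ \begin{array}{l}\text{some randomized test, given one draw from $\cN(\mu,I_d/t)$, decides}\\
\text{between $\mu\in T_0$ and $\mu\in T_1$ with worst-case error at most $\delta$}\end{array}\right\}.
\]
We always have $\tau>0$. We assume $\tau<\infty$, since otherwise no tester exists. Throughout, we write
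\[
L=\ln(1/\delta)>1,\qquad \Psi(x)=1+\frac{L}{\ln(1+L/x)}.
\]
The inequalities $y/(1+y)\le\ln(1+y)\le y$ give
\begin{equation}\label{eq:psi}
1+x\ \le\ \Psi(x)\ \le\ 1+x+L .
\end{equation}

We call $T_0=\{0\}$, $T_1=\{\|\mu\|_2\ge\eps\}$ the \emph{Euclidean problem}.
For this problem with $\delta=1/3$ and $\eps\le1$, Canonne, Chen, Kamath, Levi, and Waingarten~\cite{CCKLW21}
showed that $O(\sqrt d/\eps^2)$ samples suffice, just as with identity covariance.
Diakonikolas, Kane, and Pensia~\cite{DKP23} obtained $O(1+\sqrt d/\eps^2)$ for all $\eps$ with a much simpler tester.
Other guarantees under unknown covariance, such as those of~\cite{BF21,Nar22}, depend on the size of $\Sigma$.

\paragraph{Approach of \cite{DKP23}}
Their statistic is the inner product of two independent sample means. It is small under the null.
Under the alternative it is a quadratic polynomial with expectation at least $\eps^2$, so the
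Carbery--Wright inequality keeps it away from zero, whatever $\Sigma$ is. They remark that the argument
also covers log-concave alternatives and tolerates a small mean under the null.

This argument uses the fact that $\|\mu\|_2^2$ is a polynomial of constant degree, so it leaves open whether
unknown covariance is free for other sets $T_1$. It is also a constant-confidence argument.
A majority vote gives $O(L(1+\sqrt d/\eps^2))$ samples, but such amplification is known to be
suboptimal for other testing problems~\cite{DGPP18}.

\paragraph{Our Results}
We first prove a lower bound that applies to each set of alternatives individually.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $T_1$ and $\delta$, any tester for Mean-Testing$(\{0\},T_1,\delta)$ uses at least $\Psi(\tau)/9$ samples.
This holds even if soundness is required only for $\Sigma\in\{I_d,\ I_d+\mu\mu^\top\}$.
\end{theorem}

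We then show that these rank-one perturbations are the worst case, up to a universal constant.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For every $T_0$, $T_1$, and $\delta$, there is a tester, not necessarily efficient, that solves
Mean-Testing$(T_0,T_1,\delta)$ with $O(\Psi(\tau))$ samples.
Its completeness holds for all $\cN(\mu,\Sigma)$ with $\mu\in T_0$ and $\Sigma\preceq I_d$.
\end{theorem}

For constant $\delta$ we have $\Psi(\tau)=\Theta(1+\tau)$. Hence the sample bound of~\cite{DKP23} extends to every
testing problem about a Gaussian mean, including tolerant testing in any norm, and known identity-covariance
rates transfer directly. For example, at constant $\delta$, testing zero against $s$-sparse means of Euclidean norm
at least $\eps$, with $s\le\sqrt d$, takes $\Theta(1+s\ln(1+d/s^2)/\eps^2)$ samples under arbitrary covariance,
by~\cite{CCT17}.

At high confidence there is a real cost. Scale any $T_1$ so that $\tau=1/2$ against the null $\{0\}$.
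One sample then suffices with identity covariance, while $\Theta(L/\ln(1+L))$ are needed with unknown covariance.
This is the largest possible ratio, since concavity of the logarithm gives
$\Psi(\tau)\le1+\max(1,\tau)L/\ln(1+L)$.

For the Euclidean problem we obtain an explicit rate and an efficient tester.

\begin{theorem}[Euclidean problem]\label{thm:ball}
For all $d\ge1$, $\eps>0$, and $\delta\le1/3$, the sample complexity of the Euclidean problem is
\[
n=\Theta\Bigg(1+\frac{L}{\ln\Big(1+\frac{\eps^2}{1+\sqrt{d/L}}\Big)}\Bigg).
\]
Algorithm~\ref{alg:gram} attains this bound with one pass over the data and $O(nd+L^2d+L^3)$ arithmetic operations.
It rejects, with probability at least $1-\delta$, every log-concave distribution whose mean has norm at least $\eps$.
\end{theorem}

The bound equals $\Theta(\Psi(\tau_0))$, where $\tau_0=(\sqrt{dL}+L)/\eps^2$ is the identity-covariance rate.
For $\eps\le1$ it is simply $\Theta(\tau_0)$. The covariance $I_d+\mu\mu^\top$ is classical in one dimension,
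where it minimizes the relative entropy from the null (see, e.g.,~\cite{BK96}), and the resulting two-point
bound is $\Omega(L/\ln(1+\eps^2))$. Our lower bound does not follow by combining this with $\Omega(\tau_0)$.
For $\eps^2=\sqrt{dL}+L$ and $d\ge1/\delta$, both of those quantities are $O(1)$, while the answer is $\Theta(L/\ln(1+L))$.

The algorithm replaces the single inner product of~\cite{DKP23} by the operator norm of a matrix of inner products.
A \emph{block mean of size $b$} is the average of $b$ fresh samples. The number of blocks is set using
\begin{equation}\label{eq:m}
m(x)=\min\left\{\lfloor L\rfloor,\ \left\lceil \frac{8L}{\ln(1+L/x)}\right\rceil\right\}.
\end{equation}

\begin{algorithm}[h]
\caption{GramTester}\label{alg:gram}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Samples from $p$ on $\R^d$, and parameters $\eps,\delta$.
\State Set $\tau_0=(\sqrt{dL}+L)/\eps^2$, $m=m(\tau_0)$, and $b=\lceil1100\,C_*^2\tau_0\delta^{-2/m}/m\rceil$,
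with $C_*$ from Fact~\ref{fact:cw}.
\State Draw $2m$ block means $U_1,\dots,U_m,V_1,\dots,V_m$ of size $b$.
\State Form the $m\times m$ matrix $M$ with $M_{jl}=U_j^\top V_l$.
\State \Return ``ACCEPT'' if $\|M\|_{\op}\le24(\sqrt{dL}+L)/b$, and ``REJECT'' otherwise.
\end{algorithmic}
\end{algorithm}

Finally, the log-concave guarantee extends to other sets when the signal is weak.

\begin{theorem}[Log-concave alternatives]\label{thm:lc}
Let $T_0=\{0\}$. Suppose that each $\mu\in T_1$ has a multiple $c\mu\in T_1$ with $0<c\le1$ and $\|c\mu\|_2\le1$.
Then the sample complexity is $\Theta(1+\tau)$, even if soundness is required for all log-concave
distributions with mean in $T_1$.
\end{theorem}

\paragraph{Our Techniques}
A sample from $\cN(\mu,I_d+\mu\mu^\top)$ has the form $a\mu+G$, with $G$ standard Gaussian and a random amplitude
$a\sim\cN(1,1)$. With probability roughly $(\tau/n)^{n/2}$, the $n$ amplitudes have total energy below a small
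multiple of $\tau$. On this event the tester faces an identity-covariance problem that is too hard to solve.
The event must therefore be very unlikely, which gives the lower bound.

For the upper bound, we take two block means $U,V$ and form the complex vector $Z=\frac{U+V}2+i\,\frac{U-V}2$.
Whatever $\Sigma$ is, the law of $Z-\mu$ is invariant under multiplication by $e^{i\theta}$.
The statistic of~\cite{DKP23} is the real part of $Z^\top Z$. We replace this quadratic by the rejection
probability $f(\mu)$ of a near-optimal identity-covariance test, which is an entire function of $\mu$.
Under the null, $|f|$ is small at suitable complex combinations of the samples.
Under the alternative, some Taylor term of $f$ is large, but we have no control over its degree $k$.
Anti-concentration loses a factor $C^k$, and we recover it by stretching the argument of $f$ by a constant,
which costs a constant factor in samples. To reach error $\delta$, we spread the degree evenly over $m$ independent
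blocks. The required stretch is then only $\delta^{-O(1/m)}$, which matches the lower bound.

Several ingredients have earlier sources. Complex noise was used to remove Gaussian bias
in~\cite{Ste89,SND05}, and Lemma~\ref{lem:energy} is a form of the Segal--Bargmann isometry~\cite{Bar61}.
Zheng and Wang~\cite{ZW26} use moment tensors of unbounded degree, constant dilations, and complex polynomials
for detection with identity covariance. Gram matrices appear in private and robust mean
testing~\cite{Nar22,CHLLN23}. We analyze ours through its permanent, using an inequality of Gurvits~\cite{Gur05}.

\begin{remark}
Our lower bound is for the point null, and we do not claim that Theorem~\ref{thm:upper} is tight for every $T_0$.
Unlike the remark in~\cite{DKP23}, all our completeness guarantees assume Gaussian data.
We do not know whether Theorem~\ref{thm:upper} holds with log-concave soundness for every $T_1$.
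\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Notation and Background}
All implied constants are universal. We write $G$ for a standard Gaussian vector in $\R^d$.
A \emph{test at precision $t$} is a measurable function $\phi:\R^d\to[0,1]$, which gives the probability of rejecting
on an observation from $\cN(\mu,I_d/t)$. Its \emph{error} is its worst-case error over $\mu\in T_0\cup T_1$.
We use the following standard fact.

\begin{fact}\label{fact:sim}
Let $a\in\R^n$ satisfy $\|a\|_2^2\le t$. From $Y\sim\cN(\mu,I_d/t)$ one can generate, without knowing $\mu$,
independent vectors $X_j\sim\cN(a_j\mu,I_d)$ for $j=1,\dots,n$.
\end{fact}
\begin{proof}
Take the rows of $aY^\top+(I_n-aa^\top/t)^{1/2}H$, where $H$ is an independent $n\times d$ standard Gaussian matrix.
The columns are independent Gaussians, and the $l$-th has mean $\mu_la$ and covariance $I_n$.
\end{proof}

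In particular, one observation at precision $rt$ yields $r$ independent observations at precision $t$.
So for odd $r$, a majority vote turns a test at precision $t$ with error at most $\eta\le1/2$ into a test at
precision $rt$ with error at most
\begin{equation}\label{eq:maj}
\min\left\{\binom{r}{(r+1)/2}\eta^{(r+1)/2},\ \big(4\eta(1-\eta)\big)^{r/2}\right\},
\end{equation}
by the union bound and the Chernoff bound, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a tester that uses $n$ samples. Clearly $n\ge1$. Fact~\ref{fact:sim} with $a=(1,\dots,1)$ and soundness
for $\Sigma=I_d$ give $n\ge\tau$. The main step is to show that
\begin{equation}\label{eq:key}
\tau\le103\,n\,\delta^{1/n}\qquad\text{whenever }\delta\le1/100.
\end{equation}

Let $a_1,\dots,a_n$ be i.i.d.\ $\cN(1,1)$ and, given $a$, let $X_j\sim\cN(a_j\mu,I_d)$ be independent.
Unconditionally, the $X_j$ are i.i.d.\ $\cN(\mu,I_d+\mu\mu^\top)$. Set $t=\tau/6$ and $q=\PP(\|a\|_2^2\le t)$.

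We define a test at precision $t$. It draws $a$ conditioned on $\|a\|_2^2\le t$, generates $X_1,\dots,X_n$ by
Fact~\ref{fact:sim}, and runs the tester. If $\mu=0$, the $X_j$ are i.i.d.\ standard Gaussians, so the test errs with
probability at most $\delta$. If $\mu\in T_1$, we have conditioned an instance of the soundness case on an event
of probability $q$, so the test errs with probability at most $\delta/q$.

Suppose that $q\ge\sqrt\delta$. Then this test has error at most $\sqrt\delta$. By~\eqref{eq:maj} with $r=5$, there is
a test at precision $5t<\tau$ with error at most $10\delta^{3/2}\le\delta$, contradicting the definition of $\tau$.
Hence $q<\sqrt\delta$. On the other hand, $t/n\le1$, and the density of $a_j$ is at least $(2\pi e)^{-1/2}$ on $[0,1]$. Thus
\[
\sqrt\delta>q\ge\PP\big(0\le a_1\le\sqrt{t/n}\big)^n\ge\left(\frac{\tau}{12\pi e\,n}\right)^{n/2}.
\]
Since $12\pi e<103$, this proves~\eqref{eq:key}.

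If $L\le5n$, then~\eqref{eq:psi} gives $\Psi(\tau)\le1+\tau+L\le7n$.
Otherwise $\delta<e^{-5}<1/100$ and $\tau\le n<L$. In this case~\eqref{eq:key} gives
\[
L\le n\ln(103n/\tau)\le n\big(7\ln2+\ln(L/\tau)\big)\le8n\ln(1+L/\tau),
\]
and so $\Psi(\tau)\le9n$.
\end{proof}

The same inequality shows that a bounded number of sample means cannot be optimal at high confidence.

\begin{corollary}
Let $\delta\le1/100$. A tester for Mean-Testing$(\{0\},T_1,\delta)$ that sees only $m$ block means of a common size
uses at least $\tau\delta^{-1/m}/103$ samples. In particular, any rule based on the two sample means of~\cite{DKP23}
needs $\Omega(\tau/\sqrt\delta)$ samples.
\end{corollary}
\begin{proof}
If the blocks have size $b$, multiplying their means by $\sqrt b$ gives $m$ i.i.d.\ samples from $\cN(\sqrt b\,\mu,\Sigma)$.
The benchmark for the set $\sqrt b\,T_1$ is $\tau/b$, so~\eqref{eq:key} yields $\tau/b\le103\,m\,\delta^{1/m}$.
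\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\paragraph{Notation and Background}
For a real matrix $\Gamma\succeq0$, let $\CN(\mu,\Gamma)$ be the law of $\mu+W+iW'$, where $W,W'$ are i.i.d.\ $\cN(0,\Gamma/2)$.
If $\zeta_j\sim\CN(0,\Gamma_j)$ are independent and $a_j\in\CC$, a covariance computation gives
\begin{equation}\label{eq:cn}
\textstyle\sum_ja_j\zeta_j\sim\CN\big(0,\sum_j|a_j|^2\Gamma_j\big).
\end{equation}
If $U,V$ are i.i.d.\ $\cN(\mu,\Gamma)$, then $U+V$ and $U-V$ are independent, so
$\frac{U+V}2+i\,\frac{U-V}2\sim\CN(\mu,\Gamma)$. For complex vectors, $z^\top w$ denotes $\sum_lz_lw_l$, without conjugation.

Take a test at precision $2\tau$ with error at most $\delta$, and apply~\eqref{eq:maj} with $r=301$.
For $\delta\le1/3$ we have $4\delta(1-\delta)\le\delta^{1/10}$, because $4\delta^{0.9}(1-\delta)$ is increasing in this
range and is below $1$ at $1/3$. We obtain a test $\phi$ at precision $t=602\tau$ with error at most $\delta^{15}$. Define
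\[
f(z)=\Big(\frac t{2\pi}\Big)^{d/2}\int_{\R^d}\phi(x)\,e^{-t(x-z)^\top(x-z)/2}\,dx,\qquad z\in\CC^d .
\]
Since $\phi$ is bounded, $f$ is entire. For real $\mu$, the value $f(\mu)$ is the rejection probability of $\phi$. Hence
\begin{equation}\label{eq:f}
f(\mu)\le\delta^{15}\quad\text{for }\mu\in T_0,\qquad\qquad f(\mu)>1/2\quad\text{for }\mu\in T_1 .
\end{equation}

We need three short lemmas. The first controls $f$ under complex noise.

\begin{lemma}\label{lem:energy}
If $\mu\in\R^d$ and $Y\sim\CN(\mu,\Gamma)$ with $\Gamma\preceq I_d/t$, then $\E|f(Y)|^2\le f(\mu)$.
\end{lemma}
\begin{proof}
Use real orthonormal coordinates in which $\Gamma$ is diagonal. Let $h_\beta$ be the orthonormal Hermite polynomials,
and let $c_\beta=\E[\phi(\mu+G/\sqrt t)h_\beta(G)]$. For every $w\in\CC^d$, we have
$e^{w^\top G-w^\top w/2}=\sum_\beta h_\beta(G)w^\beta/\sqrt{\beta!}$ in $L_2$. Taking $w=\sqrt t\,z$ gives
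\begin{equation}\label{eq:hermite}
f(\mu+z)=\sum_\beta c_\beta\frac{(\sqrt t\,z)^\beta}{\sqrt{\beta!}},\qquad
\sum_\beta c_\beta^2=\E\big[\phi(\mu+G/\sqrt t)^2\big]\le f(\mu).
\end{equation}
The coordinates of $\zeta=Y-\mu$ are independent and rotation invariant. So the monomials $(\sqrt t\,\zeta)^\beta$
are orthogonal, with second moments $\beta!\prod_l(t\Gamma_{ll})^{\beta_l}\le\beta!$.
Fatou's lemma, applied to the partial sums, gives $\E|f(Y)|^2\le\sum_\beta c_\beta^2$.
\end{proof}

The second is an anti-concentration bound that depends on the degree in each block rather than on the total degree.
Its one-variable step is the classical factorization argument behind Cartan's lemma.

\begin{lemma}\label{lem:anti}
Let $\zeta_1,\dots,\zeta_m$ be independent random vectors in $\CC^d$, where $e^{i\theta}\zeta_j$ has the same law as
$\zeta_j$ for all real $\theta$. Let $P$ be a complex polynomial on $(\CC^d)^m$ of degree at most $D\ge1$ in each of
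its $m$ vector arguments, with $P(0)\ne0$. Then, with probability at least $1-\delta$,
\[
|P(\zeta_1,\dots,\zeta_m)|>(2^{-m}\delta)^{2D}\,|P(0)| .
\]
\end{lemma}
\begin{proof}
Let $\theta$ be uniform on $[-\pi,\pi]$. For $\rho\ge0$,
\[
|1-\rho e^{i\theta}|^2=(1-\rho)^2+4\rho\sin^2(\theta/2)\ge(1+\rho)^2\sin^2(\theta/2)\ge(\theta/\pi)^2 .
\]
By rotation invariance, $\E|1-re^{i\theta}|^{-1/2}\le\int_0^1u^{-1/2}du=2$ for every $r\in\CC$.
A univariate polynomial $g$ of degree at most $D$ with $g(0)\ne0$ factors as $g(z)=g(0)\prod_{l=1}^D(1-r_lz)$,
where some $r_l$ may vanish. The AM--GM inequality gives
\[
\E|g(e^{i\theta})|^{-1/(2D)}\le|g(0)|^{-1/(2D)}\cdot\frac1D\sum_{l=1}^D\E|1-r_le^{i\theta}|^{-1/2}\le2\,|g(0)|^{-1/(2D)} .
\]
If $g(0)=0$, the final bound is $+\infty$ and holds trivially.

Apply this to $g(z)=P(\zeta_1,\dots,\zeta_{m-1},z\zeta_m)$. Since $e^{i\theta}\zeta_m$ has the law of $\zeta_m$,
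\[
\E|P(\zeta_1,\dots,\zeta_m)|^{-1/(2D)}\le2\,\E|P(\zeta_1,\dots,\zeta_{m-1},0)|^{-1/(2D)} .
\]
Repeating for the other arguments bounds the left side by $2^m|P(0)|^{-1/(2D)}$.
Markov's inequality completes the proof.
\end{proof}

The third explains the choice of the number of blocks.

\begin{lemma}\label{lem:m}
For $x>0$, the integer $m=m(x)$ in~\eqref{eq:m} satisfies $1\le m\le L$ and $m+x\delta^{-4/m}=O(\Psi(x))$.
\end{lemma}
\begin{proof}
Let $\ell=\ln(1+L/x)$. By definition, $1\le m\le L$ and $m\le1+8L/\ell$.
If $m=\lfloor L\rfloor$, then $m\ge L/2$ and $x\delta^{-4/m}\le e^8x\le e^8\Psi(x)$.
Otherwise $m\ge8L/\ell$, and $x\delta^{-4/m}\le xe^{\ell/2}=L/(2\sinh(\ell/2))\le L/\ell$.
\end{proof}

\begin{algorithm}[h]
\caption{UniversalTester}\label{alg:univ}
\begin{algorithmic}[1]
\Statex \textbf{Input}: Samples from $p$ on $\R^d$, and $\delta,\tau,t,f$ as above.
\State Set $m=m(\tau)$, $R=16\,\delta^{-2/m}$, and $b=\lceil3R^2t/m\rceil$.
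\State Draw block means $U_j,V_j$ of size $b$ and set $Z_j=\frac{U_j+V_j}2+i\,\frac{U_j-V_j}2$, for $j=1,\dots,2m$.
\State Let $Z_0$ be the average of $Z_{m+1},\dots,Z_{2m}$.
\State With $\omega_1,\dots,\omega_m$ independent and uniform on the unit circle, define
\[
Y_\omega=Z_0+\frac Rm\sum_{j=1}^m\omega_j(Z_j-Z_0),\qquad S=\E_\omega|f(Y_\omega)|^2 .
\]
\State \Return ``ACCEPT'' if $S\le\delta^{14}$, and ``REJECT'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg:univ} uses $4mb=O(m+\tau\delta^{-4/m})$ samples, which is $O(\Psi(\tau))$ by Lemma~\ref{lem:m}.
Let $p=\cN(\mu,\Sigma)$ and $\zeta_j=Z_j-\mu$. The vectors $\zeta_0,\dots,\zeta_m$ are independent, with
$\zeta_0\sim\CN(0,\Sigma/(mb))$ and $\zeta_j\sim\CN(0,\Sigma/b)$ for $1\le j\le m$.

\paragraph{Completeness}
Suppose that $\mu\in T_0$ and $\Sigma\preceq I_d$. For fixed $\omega$, equation~\eqref{eq:cn} shows that
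$Y_\omega\sim\CN(\mu,v\Sigma)$, where
\[
v=\frac{\big|1-\frac Rm\sum_j\omega_j\big|^2+R^2}{mb}\le\frac{(1+R)^2+R^2}{mb}\le\frac{3R^2}{mb}\le\frac1t .
\]
Lemma~\ref{lem:energy} and~\eqref{eq:f} give $\E[S]\le\delta^{15}$. By Markov's inequality, the algorithm rejects with
probability at most $\delta$.

\paragraph{Soundness}
Suppose that $\mu\in T_1$ and $\Sigma$ is arbitrary. We condition on $Z_0$ and show that, for each of its values,
the algorithm rejects with probability at least $1-\delta$.

Write $f(Z_0+x)=\sum_{k\ge0}f_k(x)$, where $f_k$ is a homogeneous polynomial of degree $k$, and let $\Delta=\mu-Z_0$.
By~\eqref{eq:f}, $\sum_kf_k(\Delta)=f(\mu)>1/2=\sum_k2^{-k-2}$. We may therefore fix $k\ge0$ with
\[
|f_k(\Delta)|\ge2^{-k-2}.
\]
The map $\omega\mapsto f(Y_\omega)$ is entire on $\CC^m$. By Parseval's identity, $\sqrt S$ is at least the absolute
value of each of its Taylor coefficients at $0$. If $k=0$, the constant coefficient gives $S\ge1/16>\delta^{14}$,
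and we are done.

Let $k\ge1$. Write $k=k_1+\dots+k_m$ with each $k_j\in\{\lfloor k/m\rfloor,\lceil k/m\rceil\}$.
Let $F$ be the symmetric $k$-linear form with $F(x,\dots,x)=f_k(x)$. Let $P(z_1,\dots,z_m)$ be the value of $F$
when $k_j$ of its arguments equal $\Delta+z_j$, for each $j$. Then $P(0)=f_k(\Delta)$, and $P$ has degree at most
$D=\lceil k/m\rceil\le k/m+1$ in each argument. Since $Z_j-Z_0=\Delta+\zeta_j$, the coefficient of
$\omega_1^{k_1}\cdots\omega_m^{k_m}$ in $f(Y_\omega)$ is
\[
\Big(\frac Rm\Big)^k\binom{k}{k_1,\dots,k_m}P(\zeta_1,\dots,\zeta_m).
\]
The balanced multinomial coefficient is the largest of $\binom{k+m-1}{m-1}\le2^{k+m}$ numbers that sum to $m^k$,
so it is at least $2^{-k-m}m^k$. By~\eqref{eq:cn}, Lemma~\ref{lem:anti} applies to $\zeta_1,\dots,\zeta_m$.
With probability at least $1-\delta$, we get
\[
\sqrt S\ \ge\ R^k\,2^{-k-m}\,(2^{-m}\delta)^{2k/m+2}\,2^{-k-2}
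\ =\ \Big(\frac{R\,\delta^{2/m}}{16}\Big)^k\frac{\delta^2}{4\cdot8^m}
\ =\ \frac{\delta^2}{4\cdot8^m}\ >\ \delta^7 .
\]
The last step uses $8^m\le e^{3L}=\delta^{-3}$ and $4<\delta^{-2}$. Hence $S>\delta^{14}$ and the algorithm rejects.
\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}

\paragraph{Notation and Background}
We allow log-concave distributions to be supported on an affine subspace. Linear images and independent sums of
log-concave vectors are log-concave~\cite{Pre73}. We need only the degree-one case of the Carbery--Wright inequality.

\begin{fact}[\cite{CW01}]\label{fact:cw}
There is a constant $C_*\ge1$ such that every log-concave real random variable $\xi$ with $\E|\xi|>0$ satisfies
$\PP(|\xi|\le\alpha\,\E|\xi|)\le C_*\alpha$ for all $\alpha>0$.
\end{fact}

\begin{lemma}\label{lem:multi}
Let $W_1,\dots,W_k$ be independent log-concave vectors with mean $\mu$, and let $F$ be a real $k$-linear form with
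$F(\mu,\dots,\mu)\ne0$. Then, with probability at least $1-\delta$,
\[
|F(W_1,\dots,W_k)|>\delta^2(4C_*)^{-k}|F(\mu,\dots,\mu)| .
\]
\end{lemma}
\begin{proof}
For log-concave $\xi$, integrating the tail bound in Fact~\ref{fact:cw} gives
\[
\E\big[|\xi|^{-1/2}\big]\le(\E|\xi|)^{-1/2}\int_0^\infty\min(1,C_*/u^2)\,du\le2\sqrt{C_*}\,|\E\xi|^{-1/2},
\]
where $0^{-1/2}=+\infty$. When all arguments of $F$ but one are fixed, its value is a log-concave random variable.
Replacing the $W_j$ by $\mu$ one at a time therefore gives
\[
\E\big[|F(W_1,\dots,W_k)|^{-1/2}\big]\le(4C_*)^{k/2}|F(\mu,\dots,\mu)|^{-1/2}.
\]
Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Since $L/\tau_0=\eps^2/(1+\sqrt{d/L})$, the claimed bound is $\Theta(\Psi(\tau_0))$.
Algorithm~\ref{alg:gram} uses $n=2mb=O(\Psi(\tau_0))$ samples, by Lemma~\ref{lem:m}.
It computes the block means in $O(nd)$ operations and $M$ in $O(m^2d)$ operations.
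Comparing $\|M\|_{\op}$ with a threshold $\theta$ amounts to checking $\theta^2I_m-M^\top M\succeq0$, which takes
$O(m^3)$ operations. As $m\le L$, the running time follows.

\paragraph{Completeness}
Let $p=\cN(0,I_d)$. For unit vectors $x,y\in\R^m$, the variable $b\,x^\top My$ is distributed as the inner product of
two independent standard Gaussian vectors in $\R^d$. Its moment generating function is
$(1-\lambda^2)^{-d/2}\le e^{d\lambda^2}$ for $|\lambda|\le1/2$. For $u>0$, choosing $\lambda=\min(1/2,\sqrt{u/d})$ gives
\[
\PP\big(b\,x^\top My>2\sqrt{du}+2u\big)\le e^{-u}.
\]
The unit sphere of $\R^m$ has a $1/4$-net of size at most $9^m$, and $\|M\|_{\op}$ is at most twice the maximum of
$x^\top My$ over pairs of net points. Take $u=6L\ge L+2m\ln9$. By a union bound, with probability at least $1-\delta$,
\[
b\|M\|_{\op}\le4\sqrt{6dL}+24L\le24(\sqrt{dL}+L).
\]

\paragraph{Soundness}
Let $p$ be log-concave with mean $\mu$, where $\|\mu\|_2\ge\eps$. We use the inequality
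$|\per M|\le\|M\|_{\op}^m$ for the permanent~\cite{Gur05}. To verify it, let $s$ be uniform on $\{\pm1\}^m$.
Expanding the product shows that $\per M=\E_s\prod_js_j(Ms)_j$, and AM--GM gives
$\prod_j|(Ms)_j|\le(\|Ms\|_2^2/m)^{m/2}\le\|M\|_{\op}^m$.

The permanent of $M$ is linear in each of the $2m$ independent log-concave vectors $U_j,V_l$.
It equals $m!\,\|\mu\|_2^{2m}$ when all of them are replaced by $\mu$.
By Lemma~\ref{lem:multi} and $m!\ge(m/e)^m$, with probability at least $1-\delta$,
\[
\|M\|_{\op}\ge|\per M|^{1/m}>\frac{\delta^{2/m}m\,\eps^2}{16e\,C_*^2}
\ge\frac{1100}{16e}\cdot\frac{\tau_0\eps^2}{b}>\frac{24(\sqrt{dL}+L)}b .
\]
On this event the algorithm rejects.

\paragraph{Optimality}
We include the standard lower bound on $\tau$. Suppose that a test at precision $t$ has error at most $\delta$.
Let $P_0=\cN(0,I_d/t)$, and let $P_1$ be the mixture of $\cN(\mu,I_d/t)$ over uniform $\mu\in\{\pm\eps/\sqrt d\}^d$.
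By data processing and $\delta\le1/3$,
\[
\mathrm{KL}(P_0\|P_1)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac{L-\ln(3/2)}3\ge\frac L5 .
\]
Let $\lambda^2=t\eps^2/d$ and $g\sim\cN(0,1)$. Using $\ln\cosh x\ge\max(0,\,x^2/2-x^4/12)$, we get
\[
\mathrm{KL}(P_0\|P_1)=d\,\E\big[\lambda^2/2-\ln\cosh(\lambda g)\big]\le\min\left(\frac{t\eps^2}2,\ \frac{t^2\eps^4}{4d}\right).
\]
Hence $t\eps^2\ge\max(2L/5,\sqrt{4dL/5})\ge(L+\sqrt{dL})/5$, which shows that $\tau\ge\tau_0/5$.
Since $\ln(1+5y)\le5\ln(1+y)$, we have $\Psi(\tau)\ge\Psi(\tau_0)/5$.
By Theorem~\ref{thm:lower}, every tester uses at least $\Psi(\tau_0)/45$ samples.
\end{proof}

\section{Proof of Theorem~\ref{thm:lc}}

\begin{proof}
The lower bound $n\ge\max(1,\tau)$ was shown in the proof of Theorem~\ref{thm:lower}.
For the upper bound, take $t=602\tau$ and $f$ from Section~\ref{sec:upper}.
Expand $f(x)=\sum_{k\ge0}F_k(x,\dots,x)$ at the origin, where $F_k$ is a real symmetric tensor of order $k$.
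Let $c_\beta$ be the coefficients in~\eqref{eq:hermite} for $\mu=0$, and set $w_k=\sum_{|\beta|=k}c_\beta^2$.
The tensor $F_k$ has $k!/\beta!$ entries of type $\beta$, each equal to $t^{k/2}c_\beta\sqrt{\beta!}/k!$.
Its Frobenius norm therefore satisfies
\[
\|F_k\|_{\mathrm F}^2=\frac{t^kw_k}{k!},\qquad\text{where}\qquad\sum_kw_k\le\delta^{15}.
\]

The tester draws $n=\lceil350\,C_*^2t\rceil=O(1+\tau)$ samples. For each $k\in\{1,\dots,n\}$, it selects from these
same samples $k$ disjoint groups of size $\lfloor n/k\rfloor\ge n/(2k)$, and lets $Q_k$ be the value of $F_k$ at the
$k$ group averages. It accepts if and only if
\[
S:=\sum_{k=1}^n(8C_*)^{2k}Q_k^2\le\delta^{14}.
\]

\paragraph{Completeness}
If $p=\cN(0,I_d)$, the independence of the $k$ group averages gives
\[
\E[Q_k^2]\le(2k/n)^k\|F_k\|_{\mathrm F}^2\le(2et/n)^kw_k\le(8C_*)^{-2k}w_k .
\]
Thus $\E[S]\le\delta^{15}$, and the tester rejects with probability at most $\delta$.

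\paragraph{Soundness}
Let $p$ be log-concave with mean $\mu\in T_1$, and let $\nu=c\mu\in T_1$ be as in the hypothesis.
Since $f(\nu)>1/2$, some $k$ satisfies $|F_k(\nu,\dots,\nu)|\ge2^{-k-2}$. As $\|\nu\|_2\le1$, this implies
\[
4^{-k}/16\le\|F_k\|_{\mathrm F}^2\le\delta^{15}t^k/k! .
\]
This rules out $k=0$. It also rules out $k>n$, since then $k\ge4et$ and $t^k/k!\le4^{-k}$. So $1\le k\le n$.
By homogeneity, $|F_k(\mu,\dots,\mu)|\ge2^{-k-2}$ as well. By Lemma~\ref{lem:multi}, with probability at least $1-\delta$,
we have $|Q_k|>\delta^2(8C_*)^{-k}/4$. Then $S>\delta^4/16>\delta^{14}$, and the tester rejects.
\end{proof}

\end{document}
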